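# The Recovery Threshold of Sum-of-Ranks Minimization over All Matricizations via Commutative Tensor Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine sum-of-ranks minimization (ASRM) seeks a tensor that fits given linear measurements and has the smallest sum of matricization ranks. With all matricizations included, it has been observed to recover tensors of low CP rank from few measurements. We determine how many it needs. For a generic tensor of CP rank $r$ in $(\mathbb R^n)^{\otimes d}$, the threshold for almost sure recovery from Gaussian measurements is $\Phi(r)(n-1)d+O(nr^6)$, where $\Phi$ is given explicitly by binary digit sums. The value $\Phi(r)=r$ predicted by counting parameters is correct precisely for $r\le5$. In general, $\Phi(r)$ grows like $r^\kappa$ with $\kappa=\log2/\log\frac32=1.7095\ldots$. This loss occurs without any relaxation, and log-det minimization inherits it. Weights that favor unbalanced matricizations lower the exponent, and a sufficiently strong bias restores the parameter count in the leading term. The proof combines a normal form with commuting cores and a sharp inequality for the average rank of tensors over a commutative algebra.

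## 1. Introduction

Let $n\ge2$ and $[d]=\{1,\dots,d\}$. For $X\in(\mathbb R^n)^{\otimes d}$ and $J\subseteq[d]$, the matricization $X^{[J]}$ has its rows indexed by the modes in $J$ and its columns by those in $J^{\mathsf c}=[d]\setminus J$. Given a family $\mathcal K$ of subsets, a linear operator $\mathcal L:(\mathbb R^n)^{\otimes d}\to\mathbb R^\ell$ and a reference solution $X^{(\mathrm{rs})}$, Krämer [11] studies the ASRM problem

$$
\operatorname*{argmin}_X\ \sum_{J\in\mathcal K}\operatorname{rank}(X^{[J]})\quad\text{subject to}\quad\mathcal L(X)=\mathcal L(X^{(\mathrm{rs})}).\tag{1.1}
$$

One of his experiments applies the family $\mathcal K_{\max}=\{J\mid\emptyset\ne J\subsetneq[d]\}$ to tensors of canonical polyadic (CP) rank $3$, with $d=4$ and $n=5$. Recoveries occur already for $\ell=62$, which is not far above the $51$ parameters of the CP model. This is notable because (1.1) neither refers to the CP rank nor is told its value.

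We ask whether the effect persists. *How many generic measurements does ASRM over all matricizations need to recover a tensor of CP rank $r$? Is it essentially the number $r((n-1)d+1)$ of parameters?*

### 1.1. Prior results on ASRM and generic recovery

A generic point of a variety $V$ is identified within $V$ by $\dim(V)+1$ generic measurements [3]. Recovery under an explicit bound on the CP rank is also treated in [9]. In this spirit, [11] proposes to explain the experiment by the dimension of

$$
V^{\mathcal K_{\max}}_{\le r}=\{X\mid\operatorname{rank}(X^{[J]})\le r\text{ for all }J\}
$$

and leaves that dimension open. Draisma and Kuttler [6] prove finiteness theorems for the same variety as $d\to\infty$. A dimension estimate under separate rank bounds for prescribed matricizations appears in [16, Corollary 16.69].

These results do not decide (1.1), in which one rank may rise if others fall. An instance of such a trade is observed numerically in [11] for a hierarchical family. Mu, Huang, Wright and Goldfarb [12] exclude trades by comparing Tucker ranks componentwise, and obtain recovery at the order of the parameter count. They, and Oymak et al. [14], show that sums of *convex* regularizers can need far more measurements. The loss found here is already present in the sum of the ranks themselves. We are not aware of an earlier determination of its order.

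### 1.2. Contributions and organization

- Sections 1.3 and 1.4 introduce a weighted version of (1.1) and state the main results.
- Section 2 reduces the threshold to a dimension and relates it to log-det minimization.
- Section 3 constructs tensors with many parameters and small average rank. This yields the lower bounds.
- Section 4 shows that a tensor of small average rank has commuting cores in all but a bounded number of modes.
- Section 5 bounds the average rank from below in terms of the dimension of the algebra that these cores generate. The bound is sharp for every dimension.
- Section 6 completes the proofs. It also determines $\dim(V^{\mathcal K_{\max}}_{\le r})$ up to a term independent of $d$.
- Appendix A proves the required facts on digit sums.

### 1.3. Average ranks

Let $\theta\in(0,\frac12]$ and $\bar\theta=1-\theta$. A subset is called *$\theta$-random* if it contains each mode independently with probability $\theta$. For $\theta$-random $J\subseteq[d]$, we define

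$$
\rho_\theta(X):=\mathbb E\operatorname{rank}(X^{[J]})=\sum_{J\subseteq[d]}\omega_J\operatorname{rank}(X^{[J]}),\qquad\omega_J:=\theta^{|J|}\bar\theta^{\,d-|J|},
$$

and consider

$$
\operatorname*{argmin}_X\ \rho_\theta(X)\quad\text{subject to}\quad\mathcal L(X)=\mathcal L(X^{(\mathrm{rs})}).\tag{1.2}
$$

The two trivial matricizations of a nonzero tensor have rank one. Hence (1.2) for $\theta=\frac12$ is exactly (1.1) for $\mathcal K_{\max}$.

**Definition 1.1.** The *recovery threshold* $\ell_\theta^\ast$ is the least $\ell$ such that $X^{(\mathrm{rs})}$ is the unique solution of (1.2) for Lebesgue almost every $\mathcal L$. Equivalently, this holds with probability one for Gaussian $\mathcal L$.

Throughout, $r\ge2$ is an integer and

$$
\operatorname{rank}\big((X^{(\mathrm{rs})})^{[J]}\big)=\min(r,\tau_J),\qquad\tau_J:=n^{\min(|J|,\,d-|J|)},\qquad J\subseteq[d].\tag{1.3}
$$

A generic sum of $r$ elementary tensors satisfies (1.3). Indeed, the right side is an upper bound for every such sum, and for each single $J$ it is attained by a sum of standard basis tensors.

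### 1.4. The threshold

Let $s(j)$ be the number of ones in the binary expansion of $j$. For any $\theta\in(0,1)$, we set

$$
g_\theta(N):=\sum_{j=0}^{N-1}\theta^{s(j)},\qquad
h_\theta(a):=\begin{cases}a,&a\in\{0,1\},\\ g_\theta(a-1)+g_{\bar\theta}(a-1),&a\ge2.\end{cases}
$$

The function $h_\theta$ is unbounded and its increments lie in $(0,1]$. Thus

$$
\Phi_\theta(r):=\max\{a\in\mathbb N\mid h_\theta(a)\le r\}
$$

is well defined and at least $r$.

**Theorem 1.2.** *Let $\theta\in(0,\frac12]$, $\Phi=\Phi_\theta(r)$, $k=\lceil\log_2(\Phi-1)\rceil$ and $d\ge3+rk\log_2r$.*

*(i) There is a constant $C(r,\theta)$, with $C(r,\frac12)=36r^6$, such that*

$$
\Phi\,(n-1)(d-k)\ \le\ \ell^\ast_\theta\ \le\ \Phi\,(n-1)d+C(r,\theta)\,n+1 .
$$

*The upper bound holds for every $d$.*

*(ii) If $\Phi>r$ and $\ell\le(\Phi-1)(n-1)(d-k)$, then for almost every $\mathcal L$ the tensor $X^{(\mathrm{rs})}$ is not a solution of (1.2).*

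The ratio between the threshold and the number of CP parameters therefore tends to $\Phi_\theta(r)/r$ as $d\to\infty$. For the unweighted problem, some values are as follows.

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 16 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\Phi_{1/2}(r)$ | 2 | 3 | 4 | 5 | 7 | 9 | 10 | 13 | 16 | 33 | 706 |

**Lemma 1.3.** *Let $\theta\in(0,\frac12]$ and $\kappa_\theta:=1/\log_2(2-\theta)$.*

*(i) We have $(r/4)^{\kappa_\theta}\le\Phi_\theta(r)\le2r^{\kappa_\theta}$.*

*(ii) We have $\Phi_{1/2}(r)=r$ if and only if $r\le5$.*

*(iii) If $\theta\le1/(r\log_2r)$, then $\Phi_\theta(r)=r$.*

*Proof.* See Appendix A. $\square$

The exponent $\kappa_\theta$ decreases from $1.7095\ldots$ to $1$ as $\theta\searrow0$. Within this family of weights, balanced matricizations are thus the worst choice. For nuclear norms, in contrast, they are the recommended one [12].

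The exponent is already visible when $d$ is logarithmic in $r$.

**Theorem 1.4.** *Let $\kappa=\kappa_{1/2}$, $r\ge4$ and $d\ge4\log_2r$. Then*

$$
\tfrac1{100}\,r^\kappa nd\ <\ \ell^\ast_{1/2}\ \le\ 4r^\kappa nd+73\,r^{6+\kappa}.
$$

*For $\ell\le\frac1{100}r^\kappa nd$, recovery fails for almost every $\mathcal L$. In particular, $\ell^\ast_{1/2}=\Theta(r^\kappa nd)$ if also $nd\ge r^6$.*

## 2. Sublevel sets and global minimizers

### 2.1. Reduction to a dimension

The sublevel sets

$$
Z_\theta(t):=\{X\mid\rho_\theta(X)\le t\}
$$

are finite unions of varieties defined by rank bounds. The following lemma is standard (cf. [3]). We include its proof since these sets are reducible and real.

**Lemma 2.1.** *Let $X_0$ be a tensor and $Z$ a semialgebraic set of tensors.*

*(i) If $\ell>\dim Z$, then for almost every $\mathcal L$ no $X\in Z\setminus\{X_0\}$ satisfies $\mathcal L(X)=\mathcal L(X_0)$.*

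*(ii) If $\ell<\dim Z$, then such an $X$ exists for all $\mathcal L$ in a nonempty open set.*

*(iii) If $Z$ contains a linear space of dimension at least $\ell$, then $\mathcal L(Z)=\mathbb R^\ell$ for almost every $\mathcal L$.*

*Proof.* (i) The pairs $(X,\mathcal L)$ with $X\in Z\setminus\{X_0\}$ and $\mathcal L(X-X_0)=0$ form a semialgebraic set of dimension at most $\dim Z+\ell n^d-\ell<\ell n^d$. Its projection to the space of operators is a null set.

(ii) Choose a point $X\ne X_0$ on a smooth submanifold of $Z$ of dimension $\dim Z$. Modulo $\mathbb R(X-X_0)$, the tangent space at $X$ has dimension at least $\ell$. Some $\mathcal L$ therefore vanishes on $X-X_0$ and is surjective on the tangent space. By the implicit function theorem, a solution near $X$ persists under small perturbations of $\mathcal L$.

(iii) Almost every $\mathcal L$ is surjective on the linear space. $\square$

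For $Z^\ast:=Z_\theta(\rho_\theta(X^{(\mathrm{rs})}))\subseteq Z_\theta(r)$, it follows that

$$
\dim Z^\ast\le\ell^\ast_\theta\le\dim Z^\ast+1.\tag{2.1}
$$

### 2.2. Convergence of log-det minimizers

For $\gamma>0$, let $X_\gamma$ be a global minimizer, subject to the constraint in (1.2), of

$$
F_\gamma(X):=\sum_{J\in\mathcal K_{\max}}\omega_J\log\det\big(I+\gamma^{-1}X^{[J]}(X^{[J]})^T\big).
$$

For $\theta=\frac12$, this is the objective of [11] up to normalization. It is shown there that limits of such minimizers solve the ASRM problem. Above the threshold, convergence need not be assumed.

**Proposition 2.2.** *If $\ell>\dim Z^\ast$, then $X_\gamma\to X^{(\mathrm{rs})}$ as $\gamma\searrow0$ for almost every $\mathcal L$. If $X^{(\mathrm{rs})}$ does not solve (1.2), then it is not an accumulation point of $X_\gamma$ as $\gamma\searrow0$.*

*Proof.* The function $\tilde\rho(X)=\sum_{J\in\mathcal K_{\max}}\omega_J\operatorname{rank}(X^{[J]})$ orders tensors in the same way as $\rho_\theta$. For fixed $X$, we have $F_\gamma(X)/\log(1/\gamma)\to\tilde\rho(X)$. If $Y_i\to Y$ and $\gamma_i\searrow0$, continuity of the singular values gives

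$$
\liminf_i\ F_{\gamma_i}(Y_i)/\log(1/\gamma_i)\ge\tilde\rho(Y).
$$

Hence every accumulation point of $X_\gamma$ solves (1.2), which proves the second claim.

Suppose that $X_\gamma$ is unbounded along a sequence $\gamma\searrow0$. Since $F_\gamma(tX)\le F_\gamma(X)$ for $t\in[0,1]$, the same argument applied to $X_\gamma/\|X_\gamma\|_F$ yields a nonzero element of $Z^\ast\cap\ker\mathcal L$. Lemma 2.1(i) with $X_0=0$ excludes this for almost every $\mathcal L$. With $X_0=X^{(\mathrm{rs})}$, the same lemma shows that $X^{(\mathrm{rs})}$ is the only accumulation point. $\square$

## 3. Large families of small average rank

From here on, we treat tensors as multilinear forms $X(u_1,\dots,u_d)$ in vectors $u_\mu\in\mathbb R^n$, whose coordinates are numbered $0,\dots,n-1$.

### 3.1. Construction

Let $N\ge1$ and $k=\lceil\log_2N\rceil\le d-3$. Denote the binary digits of $j<N$ by $j_1,\dots,j_k$. We define $\mathcal Y_N$ as the set of all tensors

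$$
Y(u)=\sum_{j=0}^{N-1}\Big(\prod_{\nu\le k}u_{\nu,j_\nu}\Big)\sum_{\mu>k}\langle w_{j,\mu},u_\mu\rangle\prod_{\nu>k,\ \nu\ne\mu}\langle b_\nu,u_\nu\rangle,\tag{3.1}
$$

where $b_\nu,w_{j,\mu}\in\mathbb R^n$ satisfy $b_{\nu,0}=1$ and $w_{j,\mu,0}=0$. The first $k$ modes thus select one of $N$ tangent vectors at a common elementary tensor.

Let $c_J$ count the integers $0\le j<N$ whose binary ones all lie at positions in $J$, and set $\beta_J:=c_J+c_{J^{\mathsf c}}$.

**Lemma 3.1.** *The set $\mathcal Y_N$ has dimension $(N+1)(n-1)(d-k)$ and contains a linear space of dimension $N(n-1)(d-k)$. Each $Y\in\mathcal Y_N$ satisfies*

$$
\operatorname{rank}(Y^{[J]})\le\beta_J\le N+1,\qquad\rho_\theta(Y)\le\mathbb E\beta_J=h_\theta(N+1).
$$

*Proof.* Consider the entry of $Y$ with the digits of $j$ in the first $k$ modes, index $i\ge1$ in mode $\mu>k$, and $0$ elsewhere. It equals $w_{j,\mu,i}$. Fixing $b$ therefore gives the linear space.

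For $j=0$, the entry with index $i$ in two modes $\mu,\nu>k$ and $0$ elsewhere equals $w_{0,\mu,i}b_{\nu,i}+w_{0,\nu,i}b_{\mu,i}$. If all $w_{0,\mu,i}$ with $i\ge1$ are nonzero, these entries determine the pairwise sums of the quotients $b_{\mu,i}/w_{0,\mu,i}$. As $d-k\ge3$, they determine $b$. The parametrization is thus injective on an open set, which gives the dimension.

Next, split the terms in (3.1) according to whether $\mu\in J$. If $\mu\notin J$, the factor that involves the modes in $J$ depends only on the digits of $j$ at positions in $J$. The set $\{0,\dots,N-1\}$ is closed under erasing binary ones, so there are $c_J$ such digit patterns. These terms therefore sum to a matrix of rank at most $c_J$. Likewise, the other terms contribute at most $c_{J^{\mathsf c}}$.

Only $j=0$ is counted by both $c_J$ and $c_{J^{\mathsf c}}$, so $\beta_J\le N+1$. Finally, $\mathbb Ec_J=g_\theta(N)$ and $\mathbb Ec_{J^{\mathsf c}}=g_{\bar\theta}(N)$. $\square$

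**Example 3.2.** For $N=2^k$ and $\theta=\frac12$, the average rank is at most $2(3/2)^k$. Yet each of the last $d-k$ modes carries as many parameters as in CP rank $2^k+1$. This is the origin of $\kappa$. For $k=3$, the average rank is at most $6.75$, while the number of parameters per mode is that of CP rank $9$.

### 3.2. Comparison with the reference solution

By (1.3), the average rank of $X^{(\mathrm{rs})}$ is slightly smaller than $r$. This matters when $h_\theta(\Phi)=r$, as happens for $r=6$ and $\theta=\frac12$.

**Proposition 3.3.** *Under the assumptions of Theorem 1.2, every $Y\in\mathcal Y_{\Phi-1}$ satisfies $\rho_\theta(Y)\le\rho_\theta(X^{(\mathrm{rs})})$. The inequality is strict if $\Phi>r$.*

*Proof.* We have $\operatorname{rank}(Y^{[J]})\le\min(\beta_J,\tau_J)$. If $\Phi=r$, then $\beta_J\le r$ and the claim follows from (1.3).

Let $\Phi>r$. Since $\mathbb E\beta_J\le r$,

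$$
\rho_\theta(Y)\le r-\mathbb E(\beta_J-\tau_J)_+,\qquad\rho_\theta(X^{(\mathrm{rs})})=r-\mathbb E(r-\tau_J)_+ .
$$

We compare the two subtracted terms conditionally on $|J|$. If $\tau_J\ge r$, the second one vanishes. Otherwise $t:=\min(|J|,d-|J|)<\log_2r$, and one of $J,J^{\mathsf c}$ is a uniformly distributed subset of size $t$. This subset avoids $[k]$ with probability at least $1-kt/d>1-1/r$. In that event, $\beta_J=\Phi\ge r+1$. Therefore

$$
\mathbb E\big[(\beta_J-\tau_J)_+\ \big|\ |J|\big]>(1-\tfrac1r)(r+1-\tau_J)\ge r-\tau_J .
$$

This second case includes $J=\emptyset$ and so has positive probability. $\square$

## 4. Commutative cores

We write $u_J=(u_\mu)_{\mu\in J}$ and extend multilinear maps in $u_J$ linearly to $U_J:=\bigotimes_{\mu\in J}\mathbb R^n$. All algebras and subalgebras contain the identity, and all dimensions are taken over $\mathbb R$.

### 4.1. From average to maximal ranks

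We use the following inequality, conjectured in [4] and proved by Song, Chen, Sun and Hu [17, Theorem 9]. For every tensor and all $J_1,J_2\subseteq[d]$,

$$
\operatorname{rank}(X^{[J_1\triangle J_2]})\le\operatorname{rank}(X^{[J_1]})\cdot\operatorname{rank}(X^{[J_2]}).\tag{4.1}
$$

It is stated there for the reduced states of three parties, which here are $J_1\cap J_2$, $J_1\setminus J_2$ and $J_2\setminus J_1$.

**Lemma 4.1.** *Let $q\ge1/\theta$ be an even integer. Then $\operatorname{rank}(X^{[J]})\le\rho_\theta(X)^q$ for all $J$.*

*Proof.* Assume $X\ne0$. We construct dependent random sets $J_1,\dots,J_q$, treating distinct modes independently.

A mode $\mu\notin J$ is put into all sets with probability $\theta$, and into none otherwise. For $\mu\in J$, we draw a number from $\{1,q-1\}$ with mean $q\theta\in[1,q-1]$ and put $\mu$ into that many uniformly chosen sets.

Each $J_i$ is then $\theta$-random, and $J=J_1\triangle\cdots\triangle J_q$. By (4.1) and Jensen's inequality,

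$$
\log\operatorname{rank}(X^{[J]})\le\sum_{i=1}^q\mathbb E\log\operatorname{rank}(X^{[J_i]})\le q\log\rho_\theta(X).\qquad\square
$$

### 4.2. Normal form

The next lemma is a variant of [6, Lemma 4.4], where the bound is $R\lfloor\log_2R\rfloor$.

**Lemma 4.2.** *Let the values of a multilinear map $F(u_J)$ span a space of dimension $R\ge1$. There are $S\subseteq J$ with $|S|\le R-1$ and vectors $e_\mu\in\mathbb Q^n$ such that the values $F(u_S,e_{J\setminus S})$ span the same space.*

*Proof.* For $e=(e_\mu)_{\mu\in J}$, let $F_S(e)$ be the span of these values, and let $\delta_S=\max_e\dim F_S(e)$. All these maxima are attained simultaneously on a nonempty Zariski open set. That set contains a product $O$ of open balls, one for each mode.

Starting from $\delta_\emptyset=1$, add modes to $S$ as long as some mode increases $\delta_S$. The process ends with $|S|\le R-1$. For $e\in O$ and $\mu\in J\setminus S$, we then have $F_S(e)=F_{S\cup\{\mu\}}(e)$, and the latter does not depend on $e_\mu$.

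Hence $F_S(e)$ is constant on $O$. It contains $F(O)$ and thus, by multilinearity, all values of $F$. Any rational $e\in O$ has the required property. $\square$

The commutation argument below is modeled on flat extensions of moment matrices [5].

**Theorem 4.3.** *Let $X\ne0$ and $R=\max_J\operatorname{rank}(X^{[J]})$. There is a partition of $[d]$ into sets $S,S',S'',D_1$, the first three of size at most $R-1$, such that with $D_0:=S''\cup D_1$,*

$$
X(u)=P(u_S)\Big(\prod_{\mu\in D_0}M_\mu(u_\mu)\Big)Q(u_{S'}).\tag{4.2}
$$

*The factors have the following properties.*

*(i) The maps $P$ and $Q$ are multilinear, and their values span $\mathbb R^{1\times R}$ and $\mathbb R^{R\times1}$, respectively.*

*(ii) The maps $M_\mu:\mathbb R^n\to\mathbb R^{R\times R}$ are linear, and $M_\mu(e_\mu)=I$ for some $e_\mu\in\mathbb Q^n$. Values of $M_\mu$ and $M_\nu$ commute for $\mu\ne\nu$.*

*(iii) The algebra $A_1$ generated by the spaces $W_\mu:=M_\mu(\mathbb R^n)$, $\mu\in D_1$, is commutative and has dimension at most $R$.*

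*Proof.* Choose $J$ with $\operatorname{rank}(X^{[J]})=R$. Apply Lemma 4.2 to $u_J\mapsto X(u_J,\cdot)$, and then to the modes $J^{\mathsf c}$ of the restricted tensor. This yields $S\subseteq J$, $S'\subseteq J^{\mathsf c}$ and rational vectors $e_\mu$ for $\mu\in D_0:=[d]\setminus(S\cup S')$.

For $v\in U_{D_0}$, let $G(v)$ be the contraction of $X$ with $v$, read as a matrix with row modes $S$ and column modes $S'$. For $e=\bigotimes_{\mu\in D_0} e_\mu$, the matrix $G(e)$ has rank $R$. Let $G(e)=PQ$ be a rank factorization. Read as multilinear maps, $P$ and $Q$ satisfy (i).

The columns of each $G(v)$ lie in the column space of $X^{[S]}$. This space has dimension at most $R$, so it equals the column space of $P$. The same argument applies to rows. Hence $G(v)=P\,M(v)\,Q$ for a unique linear map $M$, and $M(e)=I$.

Fix $\mu\in D_0$, write $e=e_\mu\otimes e'$, and set $M_\mu(u_\mu):=M(u_\mu\otimes e')$. For $v\in U_{D_0\setminus\{\mu\}}$, consider

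$$
\begin{pmatrix}G(e_\mu\otimes e')&G(e_\mu\otimes v)\\G(u_\mu\otimes e')&G(u_\mu\otimes v)\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}I&M(e_\mu\otimes v)\\M_\mu(u_\mu)&M(u_\mu\otimes v)\end{pmatrix}.
$$

The first matrix arises from $X^{[S\cup\{\mu\}]}$ by taking linear combinations of rows and of columns. Its rank is therefore at most $R$. The second matrix has the same rank, so its Schur complement vanishes:

$$
M(u_\mu\otimes v)=M_\mu(u_\mu)\,M(e_\mu\otimes v).
$$

Applying this identity to the modes in any order proves (4.2) and (ii).

For $T\subseteq D_0$, let $W_T$ be the span of all products that have one factor from each $W_\mu$, $\mu\in T$. In particular, $W_\emptyset=\mathbb RI$. These spaces increase with $T$, since $I\in W_\mu$. Moreover, $\dim W_{D_0}=\operatorname{rank}(X^{[D_0]})\le R$.

Build $S''$ by adding modes as long as some mode enlarges $W_{S''}$, and let $D_1=D_0\setminus S''$. Then $|S''|\le R-1$, and $W_\mu W_{S''}\subseteq W_{S''}$ for all $\mu\in D_1$. Consequently $A_1\subseteq W_{S''}$, and so $\dim A_1\le R$. By (ii), the algebra $A_1$ commutes elementwise with $W_{S''}$, and hence with itself. $\square$

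### 4.3. A subalgebra generated on both sides of a random matricization

Parts of $A_1$ may be generated by only a few modes. We now discard those modes, keeping the notation $W_T$ from the preceding proof.

**Lemma 4.4.** *In the setting of Theorem 4.3, let $\lambda\ge2R/\theta$ be an integer. There is a subalgebra $A\subseteq A_1$ such that $D:=\{\mu\in D_1\mid W_\mu\subseteq A\}$ satisfies $|D_1\setminus D|\le\lambda R$ and, for $\theta$-random $J$,*

$$
\mathbb P\big(W_{D\cap J}=W_{D\setminus J}=A\big)\ge1-2\exp(-\lambda\theta/8).
$$

*Proof.* Choose $A$ to minimize

$$
\lambda\dim A+|\{\mu\in D_1\mid W_\mu\not\subseteq A\}|.
$$

Comparison with $A_1$ gives $|D_1\setminus D|\le\lambda R$. Comparison with a proper subalgebra $A'\subsetneq A$ shows that at least $\lambda$ modes $\mu\in D$ satisfy $W_\mu\not\subseteq A'$.

We reveal the membership in $J$ of up to $\lambda$ modes of $D$, one at a time. Let $T$ be the set of revealed modes that lie in $J$. If $W_T=A$, we stop. Otherwise,

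$$
A':=\{x\in A\mid xW_T\subseteq W_T\}
$$

is a subalgebra contained in $W_T$, and is thus proper. As long as fewer than $\lambda$ modes have been revealed, some unrevealed $\mu\in D$ satisfies $W_\mu\not\subseteq A'$. We reveal this mode next. Conditionally on the past, it lies in $J$ with probability $\theta$, and in that case $\dim W_T$ increases.

At most $R-1$ increases are needed to reach $A$. The Chernoff bound therefore gives

$$
\mathbb P(W_{D\cap J}\ne A)\le\mathbb P\big(\operatorname{Bin}(\lambda,\theta)\le\lambda\theta/2\big)\le\exp(-\lambda\theta/8).
$$

The same argument applies to $J^{\mathsf c}$, with $\bar\theta\ge\theta$ in place of $\theta$. $\square$

## 5. Average ranks over a commutative algebra

In this section, $\theta\in(0,1)$ is arbitrary and $A$ is a finite-dimensional commutative real algebra.

### 5.1. Row modules

Let $B$ be an array of order $d'\ge0$ with entries in a finite-dimensional $A$-module $\mathcal P$. We write $|B|$ for the dimension of the submodule generated by its entries. For $T\subseteq[d']$, we write $m_T(B)$ for the dimension of the $A$-module generated by the rows of $B^{[T]}$.

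The case we need is the dual space $\mathcal P=A^\ast$, with $(x\varphi)(y)=\varphi(xy)$. There, $m_T(B)$ is the rank of the bilinear form

$$
(U_T\otimes A)\times(U_{[d']\setminus T}\otimes A)\to\mathbb R,\qquad(u\otimes x,\ v\otimes y)\mapsto B(u\otimes v)(xy).\tag{5.1}
$$

Indeed, the row module is the image of the linear map associated with this form. Since $A$ is commutative, transposition gives

$$
m_T(B)=m_{[d']\setminus T}(B)\qquad\text{if }\mathcal P=A^\ast.\tag{5.2}
$$

### 5.2. The sharp inequality

**Lemma 5.1.** *Let $\eta(y):=\theta g_\theta(y)+\bar\theta g_{\bar\theta}(y)$. For nonnegative integers $x,y$, the following hold.*

*(i) If $x\ge y$, then $g_\theta(x+y)\le g_\theta(x)+\theta g_\theta(y)$.*

*(ii) If $x>y$, then $h_\theta(x+y)\le h_\theta(x)+\eta(y)$.*

*(iii) We have $h_\theta(2y)\le2h_\theta(y)$.*

*Proof.* See Appendix A. $\square$

**Theorem 5.2.** *Let $T\subseteq[d']$ be $\theta$-random.*

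*(i) For every module $\mathcal P$, we have $\mathbb E\,m_T(B)\ge g_\theta(|B|)$.*

*(ii) For $\mathcal P=A^\ast$, we have $\mathbb E\,m_T(B)\ge h_\theta(|B|)$.*

*Proof.* We use induction on $d'$. For $d'=0$, we have $m_\emptyset(B)=|B|$, which is at least both $g_\theta(|B|)$ and $h_\theta(|B|)$.

Let $d'\ge1$ and $B\ne0$. Denote the slices along the last mode by $B_1,\dots,B_n$. Let $\mathcal P_i$ be the submodule generated by the entries of $B_1,\dots,B_i$, with $\mathcal P_0=0$, and let $N_i=\dim(\mathcal P_i/\mathcal P_{i-1})$.

We order the slices greedily, so that each $N_i$ is as large as possible given the preceding slices. The increment offered by a fixed slice can only decrease as the submodule grows. Hence

$$
N_1\ge N_2\ge\dots\ge N_n,\qquad\textstyle\sum_iN_i=|B|.
$$

Let $\bar B_i$ be the reduction of $B_i$ modulo $\mathcal P_{i-1}$, so that $|\bar B_i|=N_i$. We claim that for $T\subseteq[d'-1]$,

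$$
m_T(B)\ge m_T(B_1),\qquad m_{T\cup\{d'\}}(B)\ge\sum_{i=1}^nm_T(\bar B_i).\tag{5.3}
$$

The first inequality follows by deleting columns. For the second, let $\Sigma_i$ be the module generated by the rows of $B_1^{[T]},\dots,B_i^{[T]}$. Reduction modulo $\mathcal P_{i-1}$ annihilates $\Sigma_{i-1}$ and maps $\Sigma_i$ onto the row module of $\bar B_i^{[T]}$. Thus $\dim(\Sigma_i/\Sigma_{i-1})\ge m_T(\bar B_i)$, and summing over $i$ proves (5.3).

From now on, $T\subseteq[d'-1]$ is $\theta$-random. The expectation to be bounded is

$$
\Lambda:=\theta\,\mathbb E\,m_{T\cup\{d'\}}(B)+\bar\theta\,\mathbb E\,m_T(B).
$$

(i) By (5.3), the induction hypothesis and repeated use of Lemma 5.1(i),

$$
\Lambda\ge g_\theta(N_1)+\theta\sum_{i\ge2}g_\theta(N_i)\ge g_\theta(|B|).
$$

(ii) The set $T'=[d'-1]\setminus T$ is $\bar\theta$-random, and $m_T(B)=m_{T'\cup\{d'\}}(B)$ by (5.2). We may therefore apply the second inequality of (5.3) to both terms of $\Lambda$. This gives

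$$
\Lambda\ge\sum_{i=1}^nz_i,\qquad z_i:=\theta\,\mathbb E\,m_T(\bar B_i)+\bar\theta\,\mathbb E\,m_{T'}(\bar B_i).
$$

Part (i) shows that $z_i\ge\eta(N_i)$ for every $i$.

If $|B_i|=N_i$, a second bound is available. The reduction is then injective on the submodule generated by the entries of $B_i$, so it preserves the dimensions of all row modules. By (5.2) and the induction hypothesis, $z_i\ge h_\theta(N_i)$. This applies to $i=1$. It also applies to $i=2$ if $N_2=N_1$, because $N_2\le|B_2|\le N_1$.

It follows that $z_1+z_2\ge h_\theta(N_1+N_2)$, by Lemma 5.1(ii) if $N_2<N_1$ and by Lemma 5.1(iii) if $N_2=N_1$. For $i\ge3$, we have $N_1+\dots+N_{i-1}>N_i$. Adding the remaining terms one at a time with Lemma 5.1(ii) yields $\Lambda\ge h_\theta(|B|)$. $\square$

**Remark 5.3.** Part (ii) is sharp for every value of $|B|$. Let $A$ have the basis $1,x_0,\dots,x_{N-1}$, with all products $x_ix_j$ zero. Let $B$ contain the coordinate functional of $x_j$ at the position given by the binary digits of $j$, and zeros elsewhere. Then $|B|=N+1$ and $m_T(B)=c_T+c_{T^{\mathsf c}}$. This is the algebra behind (3.1). Algebras of the same type attain Schur's bound $\lfloor R^2/4\rfloor+1$ on the dimension of a commutative algebra of $R\times R$ matrices [15].

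**Remark 5.4.** For $A=\mathbb R$ and binary arrays whose nonzero entries are linearly independent, part (i) bounds the expected number of traces of a set family on a random subset. That special case is known. It follows from compression [7] and Katona's weighted Kruskal–Katona theorem [10], and the exponent $\log_2(1+\theta)$ appears in [2, 1]. We need the extension to modules, and above all the two-sided bound (ii), to obtain the exact coefficient $\Phi$.

## 6. Dimension count and proofs of the main theorems

### 6.1. Dimension of the sublevel sets

**Theorem 6.1.** *For all $d$, all $n\ge2$ and all $\theta\in(0,\frac12]$,*

$$
\dim Z_\theta(r)\le\Phi_\theta(r)(n-1)d+C(r,\theta)\,n,
$$

*where one may take $C(r,\frac12)=36r^6$.*

*Proof.* Let $\Phi=\Phi_\theta(r)$ and $R_0=r^q$, where $q$ is the least even integer with $q\ge1/\theta$. Since $h_\theta(\Phi+1)>r$, we can fix an integer $\lambda\ge2R_0/\theta$ such that

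$$
\big(1-2\exp(-\lambda\theta/8)\big)\,h_\theta(\Phi+1)>r.\tag{6.1}
$$

Let $0\ne X\in Z_\theta(r)$. By Lemma 4.1, its maximal rank $R$ is at most $R_0$. Take the normal form (4.2), the algebra $A$ and the set $D$ of Lemma 4.4, and let $a=\dim A$.

*Step 1: $a\le\Phi$.* On the modes $H=[d]\setminus D$, define an array $B$ with entries in $A^\ast$ by

$$
B(u_H)(x):=P(u_S)\Big(\prod_{\mu\in D_0\setminus D}M_\mu(u_\mu)\Big)\,x\,Q(u_{S'}),\qquad x\in A.
$$

Then $X(u)=B(u_H)\big(\prod_{\mu\in D}M_\mu(u_\mu)\big)$. If all entries of $B$ vanish on $x$, then inserting $u_\mu=e_\mu$ for $\mu\in D_0\setminus D$ and using Theorem 4.3(i) shows that $x=0$. The entries thus span $A^\ast$, and $|B|=a$.

Suppose that $W_{D\cap J}=W_{D\setminus J}=A$. Then $X^{[J]}$ is the pullback of the form (5.1), for $T=J\cap H$, under two surjective linear maps. Hence $\operatorname{rank}(X^{[J]})=m_{J\cap H}(B)$.

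This event depends only on $J\cap D$, which is independent of $J\cap H$. Lemma 4.4 and Theorem 5.2(ii) therefore give

$$
r\ge\rho_\theta(X)\ge\big(1-2\exp(-\lambda\theta/8)\big)\,h_\theta(a).
$$

By (6.1) and the monotonicity of $h_\theta$, we conclude that $a\le\Phi$.

*Step 2: counting parameters.* Fix the discrete data. These are $R$, the partition, the set $D$, the dimensions of $A$ and $A_1$, and the rational vectors $e_\mu$. There are countably many choices. For each choice, (4.2) is a polynomial function of the following real parameters.

1. *The maps $P$, $Q$ and $M_\mu$, $\mu\in S''$.* The tensor $P$ arises from $X$ by a linear map acting jointly on the modes outside $S$. Its matricizations with row modes inside $S$ thus have rank at most $R$. It therefore has a tensor train representation [13] with at most $|S|nR^2+1$ entries, and the analogous bound holds for $Q$. Together with the maps $M_\mu$, this gives at most $3(R-1)nR^2+2\le3nR^3$ parameters.
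2. *A basis of $A_1$ that extends a basis of $A$.* This takes at most $R^3$ parameters.
3. *The maps $M_\mu:\mathbb R^n\to A_1$, $\mu\in D_1\setminus D$.* In this basis, they take at most $\lambda R\cdot nR$ parameters.
4. *The maps $M_\mu:\mathbb R^n\to A$, $\mu\in D$.* As $M_\mu(e_\mu)=I$ is prescribed, each takes $a(n-1)$ parameters.

Hence $Z_\theta(r)$ is covered by countably many semialgebraic sets of dimension at most

$$
\Phi(n-1)d+nR_0^2(4R_0+\lambda).
$$

The dimension of a semialgebraic set equals its Hausdorff dimension, which is stable under countable unions. The claim follows with $C(r,\theta)=R_0^2(4R_0+\lambda)$.

*Step 3: the constant for $\theta=\frac12$.* Here $R_0=r^2$, and we take $\lambda=32r^2$. Since $2^{s(j)}\le j+1$, the number $h_{1/2}(\Phi+1)=2\sum_{j<\Phi}2^{-s(j)}$ is rational with denominator at most $\Phi$. It is thus at least $r+1/\Phi$.

Condition (6.1) now follows from $2(r\Phi+1)<\exp(2r^2)$. This inequality holds because $\Phi\le2r^2$ by Lemma 1.3(i). We obtain $C(r,\frac12)=36r^6$. $\square$

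### 6.2. The thresholds

*Proof of Theorem 1.2.* Proposition 3.3 gives $\mathcal Y_{\Phi-1}\subseteq Z^\ast\subseteq Z_\theta(r)$. Part (i) follows from (2.1), Lemma 3.1 and Theorem 6.1.

In part (ii), Lemmas 3.1 and 2.1(iii) provide, for almost every $\mathcal L$, some $Y\in\mathcal Y_{\Phi-1}$ with $\mathcal L(Y)=\mathcal L(X^{(\mathrm{rs})})$. By Proposition 3.3, its average rank is strictly smaller than that of $X^{(\mathrm{rs})}$. $\square$

*Proof of Theorem 1.4.* We have $d\ge8$. By Chebyshev's inequality, $d/4\le|J|\le3d/4$ holds with probability at least $1-4/d\ge\frac12$. In that event $\tau_J\ge r$. All other ranks in (1.3) are positive, so $\rho_{1/2}(X^{(\mathrm{rs})})>r/2$.

Choose $k\ge0$ with $(3/2)^k\le r/4<(3/2)^{k+1}$, and let $N=2^k$. Then

$$
h_{1/2}(N+1)=2(3/2)^k\le r/2,\qquad N>(r/6)^\kappa,\qquad k\le\kappa\log_2r\le d/2.
$$

By Lemma 3.1, there is a linear space of tensors of average rank at most $r/2$ whose dimension is

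$$
N(n-1)(d-k)\ge\frac{r^\kappa nd}{4\cdot6^\kappa}>\frac{r^\kappa nd}{100}.
$$

Lemma 2.1(iii) now gives the almost sure failure and the lower bound.

For the upper bound, let $X\in Z_{1/2}(r)$ and $r_\mu=\operatorname{rank}(X^{[\{\mu\}]})$. Regard $X$ as an array $B$ on the modes $[d]\setminus\{\mu\}$ with entries in $\mathbb R^n$, over $A=\mathbb R$. Then $|B|=r_\mu$ and $m_T(B)=\operatorname{rank}(X^{[T]})$. Complementary matricizations have equal rank, so Theorem 5.2(i) gives

$$
g_{1/2}(r_\mu)\le\rho_{1/2}(X)\le r.
$$

Since $g_{1/2}(2^j)=(3/2)^j$, it follows that $r_\mu<2r^\kappa$.

Let $n'=\min(n,\lfloor2r^\kappa\rfloor)$. Then $X$ has a Tucker representation with injective $n\times n'$ factor matrices. Its core has the same matricization ranks as $X$. Applying Theorem 6.1 to the core and using Lemma 1.3(i), we obtain

$$
\dim Z_{1/2}(r)\le dnn'+\Phi_{1/2}(r)\,n'd+36r^6n'\le4r^\kappa nd+72r^{6+\kappa}.
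$$

The claim follows from (2.1). $\square$

### 6.3. Separate rank bounds

The same count applies to the variety considered in [11].

**Corollary 6.2.** *For $k=\lceil\log_2(r-1)\rceil$ and $d\ge k+3$,*

$$
r(n-1)(d-k)\le\dim\big(V^{\mathcal K_{\max}}_{\le r}\big)\le r(n-1)d+4nr^3 .
$$

*Proof.* By Lemma 3.1, the variety contains $\mathcal Y_{r-1}$. For the upper bound, repeat Step 2 in the proof of Theorem 6.1 with $R\le r$, $A=A_1$ and $D=D_1$. $\square$

Separate bounds on all matricization ranks are therefore as informative as the CP rank, to leading order in $d$. The factor $\Phi_{1/2}(r)/r$ is caused entirely by adding the ranks up.

## 7. Conclusions and outlook

As $d\to\infty$, ASRM over all matricizations matches the parameter count of the CP model for $r\le5$ and for no larger rank. The oversampling factor it needs grows like $r^{0.7095\ldots}$. The obstruction consists of tensors whose large ranks appear only when a small group of modes stays mostly on one side of the matricization. Weights that favor unbalanced matricizations make this event more likely. For $\theta\le1/(r\log_2r)$ they remove the loss in the leading term, although our additive constant $C(r,\theta)$ is then very large.

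Several points remain open. We do not expect the term $36nr^6$ to be optimal, and our bounds do not determine the threshold for the small instance $d=4$ of [11]. Between the bound of Theorem 1.2(ii) and the threshold, we prove failure only with positive probability. Finally, our results concern global minimizers. Whether iteratively reweighted least squares is attracted to the tensors (3.1), and whether it benefits from biased weights, is a separate question.

## Appendix A. Postponed proofs on digit sums

Separating even and odd $j$ gives

$$
g_\theta(N)=g_\theta(\lceil N/2\rceil)+\theta\,g_\theta(\lfloor N/2\rfloor),\qquad\text{and hence}\qquad g_\theta(2^j)=(1+\theta)^j.\tag{A.1}
$$

Lemma 5.1(i) is a weighted analogue of a classical inequality for sums of binary digits [8].

*Proof of Lemma 5.1.* (i) Write $g=g_\theta$. For $y=0$ there is nothing to prove, and for $x=y$ equality holds by (A.1). For $x>y\ge1$, we use induction on $x+y$. Let $x_0=\lceil x/2\rceil$ and $x_1=\lfloor x/2\rfloor$, and define $y_0,y_1$ likewise.

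If $x$ and $y$ are not both odd, then

$$
\begin{aligned}
g(x+y)&=g(x_0+y_0)+\theta g(x_1+y_1)\\
&\le g(x_0)+\theta g(y_0)+\theta g(x_1)+\theta^2g(y_1)=g(x)+\theta g(y).
\end{aligned}
$$

If both are odd, then $x_1\ge y_0$, and

$$
\begin{aligned}
g(x+y)&=g(x_0+y_1)+\theta g(x_1+y_0)\\
&\le g(x)+\theta\big(g(y_1)+\theta g(y_0)\big)\le g(x)+\theta g(y).
\end{aligned}
$$

The last step uses $g(y_1)\le g(y_0)$.

(ii) The case $y=0$ is trivial. Otherwise $x\ge2$ and $x-1\ge y$. Apply (i) to the pair $(x-1,y)$ for both $\theta$ and $\bar\theta$, and add the results.

(iii) For $y\le1$, equality holds. For $y\ge2$, equation (A.1) gives

$$
g_\theta(2y-1)=(1+\theta)g_\theta(y-1)+\theta^{s(y-1)}.
$$

Therefore

$$
2h_\theta(y)-h_\theta(2y)=\big(\bar\theta g_\theta(y-1)+\theta g_{\bar\theta}(y-1)\big)-\big(\theta^{s(y-1)}+\bar\theta^{\,s(y-1)}\big).
$$

The first bracket is at least $1$ and the second is at most $1$. $\square$

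*Proof of Lemma 1.3.* (i) Let $\Phi=\Phi_\theta(r)$ and choose $j$ with $2^j<\Phi\le2^{j+1}$. By (A.1),

$$
(2-\theta)^j\le h_\theta(\Phi)\le r<h_\theta(\Phi+1)\le2(2-\theta)^{j+1}\le4(2-\theta)^j .
$$

Since $(2-\theta)^{j\kappa_\theta}=2^j$, we obtain $(r/4)^{\kappa_\theta}<2^j\le r^{\kappa_\theta}$, which gives both bounds.

(ii) The values of $h_{1/2}$ at $2,3,4,5,6,7$ are $2,3,4,\frac92,\frac{11}2,6$. Hence $\Phi_{1/2}(r)=r$ for $r\le5$, and $\Phi_{1/2}(6)=7$. The increments of $h_{1/2}$ are at most $1$, so $\Phi_{1/2}(r+1)\ge\Phi_{1/2}(r)+1$. This covers all $r>6$.

(iii) For $j<r$, we have $s(j)\le\log_2r$, and $s(0)=0$. Thus

$$
h_\theta(r+1)\ge1+\sum_{j=0}^{r-1}\big(1-\theta s(j)\big)>r+1-\theta r\log_2r\ge r.\qquad\square
$$
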